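# How Sparse Can a Fake Gaussian Matrix Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many nonzeros does a sketch need before its product with a small Gaussian matrix can pass for a large one? Kapralov, Potluru and Woodruff replace an $m\times n$ Gaussian matrix by $GS$, where $G$ has i.i.d. Gaussian entries and $S$ is a $B\times n$ CountSketch. The goal is closeness in total variation on every fixed $d$-dimensional subspace.

For $d\le m\le d^{O(1)}$ and $n\ge md^5$, we determine the least possible $B$, up to a factor $d^{o(1)}$, over all oblivious sketches with $s$ nonzeros per column. It stays at $md^{2+o(1)}$ until $s$ reaches $\frac12\sqrt{m/\ln d}$, and then falls to $md^{1+o(1)}$ along the Ingster–Donoho–Jin detection boundary. In particular, the bound $B=\tilde O(d^2\sqrt m)$ stated in that paper cannot hold.

We also show that correlating the entries of $G$ breaks this barrier. When $d$ is a sufficiently large power of $m$, it allows $s\le m^{0.32}$ with $B=o(d^2)$.

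## 1 Introduction

Multiplying $X\in\mathbb R^{n\times d}$ by an $m\times n$ matrix $\tilde G$ of i.i.d. standard Gaussians in the obvious way takes time $m\cdot\mathrm{nnz}(X)$. The CountGauss transform of [KPW16] computes $G(SX)$ instead. Here $S\in\mathbb R^{B\times n}$ is a CountSketch, which has one random sign in a random position of each column, and $G\in\mathbb R^{m\times B}$ is an independent matrix of i.i.d. standard Gaussians.

Any sketch with $s$ nonzeros per column could take the place of $S$, at a cost of $s\cdot\mathrm{nnz}(X)$ for the first product. For a random $S$ independent of $G$, define
$$\mathrm{err}(S)=\sup_U D_{TV}(GSU,\tilde GU),$$
where $U\in\mathbb R^{n\times d}$ ranges over matrices with orthonormal columns. For subspace embeddings, logarithmically many nonzeros per column already reduce the number of rows from quadratic to linear in $d$. We ask what additional nonzeros achieve when $\mathrm{err}(S)$ must be small.

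### 1.1 Our Results

**The optimal tradeoff.** For $r\in[0,\infty]$ let
$$f(r)=\begin{cases}1+2r,&r\le 1/4,\\ 4\sqrt r-2r,&1/4\le r\le1,\\ 2,&r\ge1.\end{cases}$$

**Theorem 1.** *Fix $\gamma>0$. Let $d\to\infty$ with $d\le m\le d^{O(1)}$ and $m/(4s^2\ln d)\to r\in[0,\infty]$.*

*(a) If $B\ge md^{f(r)+\gamma}$, then for every $n$ there is a random $S$ with at most $s$ nonzeros per column and $\mathrm{err}(S)\to0$.*

*(b) If $B\le md^{f(r)-\gamma}$ and $n\ge md^5$, then every random $S$ with at most $sn$ nonzeros in total has $\mathrm{err}(S)\to1$.*

*When $r=\infty$, part (b) holds in the wider range $d^{\Omega(1)}\le m\le d^{O(1)}$.*

Part (b) allows arbitrary real entries with arbitrary dependence. Thus, in this range, no sketch with $m^{0.49}$ nonzeros per column improves polynomially on CountSketch, and even a dense sketch needs $md^{1-o(1)}$ rows.

**Remark 2.** Theorem 1 of [KPW16] asserts that a CountSketch with $B=O(\delta^{-1}d^2\sqrt m\log^4n)$ has error at most $\delta$. Part (b) contradicts this for $m=d$ and $n=d^6$. That proof treats the rows of $GSU$ as independent samples from a Gaussian mixture, but they are independent only conditionally on $S$. The simpler bound of that paper, $B=O_\delta(md^2)$, survives because it can be proved after conditioning on $S$.

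**A sketch that attains it.** A *stacked CountSketch* consists of $s$ independent CountSketches with $b$ rows each, stacked and scaled by $1/\sqrt s$.

**Theorem 3.** *For every $\eta>0$ there is $C_\eta$ such that, for all $n$, all $m\ge d$, $s\ge C_\eta$ and $q\in[1,2]$, the stacked CountSketch with $B=sb$ rows satisfies*
$$\mathrm{err}(S)\le C_\eta\,\frac{s^2\ln(2B)}{B}\;d^{2/q}\exp\Big(\frac{(q-1+\eta)\,m}{2s^2}\Big).$$

Taking $q=2$ shows that, for all $m\ge d$, error $\delta$ is achieved with $s=O(\sqrt m)$ and $B=O\big(\frac{md}\delta\ln\frac{2md}\delta\big)$.

**Correlated Gaussians.** The lower bound depends on the independence of the entries of $G$.

**Theorem 4.** *For every $\sigma>\frac{\ln2}{2\ln3}=0.3154\ldots$ and $\theta>0$ there is $K_0$ such that the following holds as $m\to\infty$ with $m^{K_0}\le d\le m^{O(1)}$. For every $n$ there are $B\le d^2/m^\theta$, a fixed $W\in\mathbb R^{B\times B}$, and a random $S\in\mathbb R^{B\times n}$ with at most $m^\sigma$ nonzeros per column, such that*
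$$\sup_U D_{TV}(GWSU,\tilde GU)\to0.$$

For $W=I$, $\sigma<1/2$ and $n\ge md^5$, the last sentence of Theorem 1 forces $B\ge md^{2-o(1)}$.

Our lower bounds concern products $GS$, not arbitrary algorithms for sampling $\tilde GX$. We do not determine the full curve for $m<d$.

### 1.2 Related Work

**Gaussian products.** For dense Gaussian $S$, Li and Woodruff [LW21] show that $B=O(md)$ suffices, and that $B=\Omega(m^{1/2}d^{3/2})$ is necessary when $m\ge d$. Brennan, Bresler and Huang [BBH21] obtain sharp thresholds for masked Wishart matrices, which include such products. We know of no earlier sparsity tradeoff for this problem.

**Sparse embeddings.** The stacked CountSketch was analyzed by Kane and Nelson [KN14]; see [Hei26] for its subspace embedding properties. Sparsity lower bounds appear in [NN13, NN14, LL22]. Our hard inputs follow Li and Liu [LL22] in using randomly signed vectors with several support sizes.

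**Sparse detection.** The curve $f$ is a reparametrization of the boundary of Ingster [Ing97] and Donoho and Jin [DJ04]. It appears for the following reason. Two columns of a stacked CountSketch share a row with probability about $s^2/B$. This creates a correlation $\pm1/s$, or $\sqrt m/s$ standard errors, hidden among about $d^2$ pairs. The work lies in showing that no other sketch does better, and that no other subspace is worse. Our tests use the thresholding idea of [DJ04] and a statistic of Cai and Ma [CM13].

Theorem 4 amplifies a constant-size saving by Kronecker powers, a device also used for linear circuits [Alm21].

## 2 Preliminaries

Let $P_\Sigma$ be the law of a matrix with $m$ independent $N(0,\Sigma)$ rows, and let $u_j^T$ be the rows of $U$. With $M=U^TS^TSU$, the laws to be compared are $\mathbf E P_M$ and $P_I$. We write $|\cdot|$ for Euclidean norm, $\|\cdot\|$ for operator norm, and $\|\cdot\|_1$ for the total variation norm of a signed measure. This last norm does not increase under linear maps or under convolution with a probability measure.

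**Claim 5.** *Let $A,A',A_1,\dots,A_k$ be symmetric.*

1. *If $\Sigma\succeq I/2$, then $\|\partial_{A_1}\cdots\partial_{A_k}P_\Sigma\|_1\le C_k\prod_i(\sqrt m\|A_i\|_F)$. Consequently $\|P_M-P_I\|_1\le C\sqrt m\|M-I\|_F$ for all $M\succeq0$.*
2. *If $\|A\|,\|A'\|<1$, the densities of $P_{I+A}$ and $P_{I+A'}$ relative to $P_I$ have inner product $\det(I-AA')^{-m/2}$ in $L^2(P_I)$.*

The proof is in Appendix A. We also use the following known facts.

- **(F1)** A CountSketch satisfies $\mathbf E\|M-I\|_F^2\le2d^2/B$ [KPW16]. By independence of the blocks, so does a stacked one.
- **(F2)** Gaussian Poincaré inequality: $\mathrm{Var}_{P_M}F\le\|M\|\,\mathbf E|\nabla F|^2$.
- **(F3)** Rosenthal's inequality: independent symmetric random vectors with $|X_k|^2\le a$ and $\sum\mathbf E|X_k|^2\le\mu$ satisfy $\mathbf E|\sum X_k|^{2p}\le C_p(a+\mu)^p$ for integers $p\ge1$.
- **(F4)** Real martingale differences satisfy $\mathbf E|\sum X_k|^q\le2\sum\mathbf E|X_k|^q$ for $1\le q\le2$ [vBE65].
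- **(F5)** Symmetric $d\times d$ martingale differences with $\|X_k\|\le R$ and $\|\sum\mathbf E[X_k^2\mid\text{past}]\|\le v$ satisfy $\Pr[\max_j\|\sum_{k\le j}X_k\|\ge t]\le2d\,e^{-t^2/(2v+2Rt/3)}$ [Tro11].

## 3 Proof of Theorem 1

We first derive part (a) from Theorem 3. If $r=\infty$, use one CountSketch. Claim 5 and (F1) bound its error by $C\sqrt{md^2/B}\to0$. If $r<\infty$, use $\min\{s,\lceil\sqrt m\rceil\}$ blocks and pad with zero rows. The number of blocks tends to infinity, and $r$ is unchanged. Since
$$f(r)=\min_{1\le q\le2}\big(2/q+2r(q-1)\big),$$
Theorem 3 bounds the error by $d^{-\gamma+2r\eta+o(1)}$. This tends to zero for small $\eta$.

Part (b) rests on two lemmas. The first forces $M$ to have many large entries.

**Lemma 6.** *Fix $\eta\in(0,1/10]$. Let $B\le d^{O(1)}$ and $n\ge d^3B$, and put*
$$\varepsilon=\max\Big\{\frac{1-7\eta}s,\frac1{2\sqrt B}\Big\},\qquad N=\frac{d^2}{B\varepsilon^2\ln^4d}.$$
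*Suppose $N\to\infty$. There is a distribution on matrices $U$ with orthonormal columns such that, uniformly over all fixed $S$ with at most $sn$ nonzeros, the following holds with probability $1-o(1)$. Either some $|M_{ii}-1|>\eta$, or $\Omega(N)$ pairs $i<j$ have $|M_{ij}|\ge\varepsilon$.*

Call a family of covariances *detectable* if a single event has probability $o(1)$ under $P_I$ and probability $1-o(1)$ under $P_M$, uniformly over the family. Finite unions of detectable families are detectable.

**Lemma 7.** *Let $d^{\Omega(1)}\le m\le d^{O(1)}$. Each of the following conditions defines a detectable family.*

1. *$\max_{i,j}|(M-I)_{ij}|\ge16\sqrt{\ln d/m}$.*
2. *$\|M-I\|_F^2\ge d\ln d/m$.*
3. *At least $d^{2-f(r)+\gamma}$ pairs $i<j$ have $|M_{ij}|\ge\sqrt{4r\ln d/m}$. Here we assume $m\ge d$, and $r\in(0,1]$ and $\gamma>0$ are fixed.*

**Proof of Theorem 1(b).** We may assume $\gamma<1/2$ and, by adding zero rows, $B=\lfloor md^{f(r)-\gamma}\rfloor$. The first alternative of Lemma 6 puts $M$ in family 1. For the second there are three cases.

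- If $r=0$, apply Lemma 6 with $s=B$ and $\eta=1/10$. Then $\|M-I\|_F^2=\Omega(N\varepsilon^2)\ge d^{1+\gamma-o(1)}/m$, which is family 2.
- If $r=\infty$, increase $s$ to $\lfloor\frac1{60}\sqrt{m/\ln d}\rfloor$ and take $\eta=1/10$. Then $N=d^{\gamma-o(1)}$ and $\varepsilon\ge18\sqrt{\ln d/m}$, which is family 1.
- If $0<r<\infty$, then $N=d^{2-f(r)+\gamma-o(1)}$ and eventually $\varepsilon\ge\sqrt{4r'\ln d/m}$, where $r'=\min\{1,(1-15\eta)r\}$. Choose $\eta<1/15$ with $f(r')\ge f(r)-\gamma/2$. This gives family 3 with parameters $r'$ and $\gamma/3$.

So for independent $S$ and $U$, the matrix $GSU$ lies with probability $1-o(1)$ in a fixed event of $P_I$-probability $o(1)$. By averaging, the same holds for some fixed $U$. The case $r=\infty$ did not use $m\ge d$. □

**Organization.** Section 3.1 proves an inequality for inner products of sparse vectors. Section 3.2 uses it to prove Lemma 6, and Section 3.3 proves Lemma 7.

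### 3.1 Inner products of sparse vectors

**Lemma 8.** *Let $\eta,\varepsilon$ be as in Lemma 6. Let $v,v'\in\mathbb R^B$ be i.i.d., with $\big||v|^2-1\big|\le\eta$ and at most $(1+\eta)s$ nonzeros. Then $\rho=\langle v,v'\rangle$ satisfies*
$$\mathbf E\big[\rho^2\mathbf 1_{|\rho|>\varepsilon}\big]\ge\eta^4/B.$$

*Proof.* Let $\Sigma=\mathbf Evv^T$. If $\varepsilon=1/(2\sqrt B)$, the claim follows from $\mathbf E\rho^2=\|\Sigma\|_F^2\ge(1-\eta)^2/B$.

Otherwise put $t=(1-3\eta)/\sqrt s$, so that $\varepsilon\le(1-\eta)t^2$. Let $A=\{a:\Sigma_{aa}\ge t\,\mathbf E|v_a|\}$. Since $\sum_a|v_a|\le(1+\eta)\sqrt s$, the coordinates outside $A$ contribute at most $1-2\eta$ to $\mathrm{Tr}\,\Sigma$. Hence $\sum_{a\in A}\Sigma_{aa}\ge\eta$.

Let $\rho_A=\sum_{a\in A}v_av'_a$ and $w=\mathbf E\rho\rho_A=\sum_{a\in A}\sum_b\Sigma_{ab}^2$. Then
$$w\ge\mathbf E\rho_A^2\ge\sum_{a\in A}\Sigma_{aa}^2\ge\frac{\eta^2}B,\qquad \mathbf E|\rho_A|\le\sum_{a\in A}(\mathbf E|v_a|)^2\le\frac w{t^2}.$$
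Splitting $\mathbf E\rho\rho_A$ at $|\rho|=\varepsilon$ and using Cauchy–Schwarz gives
$$w\le(1-\eta)w+\big(w\,\mathbf E[\rho^2\mathbf 1_{|\rho|>\varepsilon}]\big)^{1/2}.$$
So the last expectation is at least $\eta^2w\ge\eta^4/B$. □

### 3.2 Proof of Lemma 6

**The input.** Let $L=\lceil\log_2(2/\varepsilon)\rceil=O(\ln d)$. Split the columns of $U$ into groups $\ell=0,\dots,L-1$ of nearly equal size. Each column in group $\ell$ is $2^{-\ell/2}$ times a sum of $2^\ell$ independent, uniformly chosen, randomly signed standard basis vectors.

At most $4d\sqrt B$ indices are drawn. They are distinct with probability $1-o(1)$, and then $U$ has orthonormal columns. We analyze independent draws and condition on distinctness at the end.

**A graph with controlled degrees.** Let $v_j$ be the columns of $S$. If more than $0.4\eta n$ of them have $\big||v_j|^2-1\big|>\eta$, group $0$ selects one with probability $1-o(1)$, and we are done. By Markov's inequality, at least $0.9\eta n$ columns have at most $(1+\eta)s$ nonzeros. So we may assume that a set $V$ of at least $\eta n/2$ columns meets both hypotheses of Lemma 8.

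Join distinct $j,j'\in V$ in a graph $\Gamma_\ell$ when $2^\ell\varepsilon<|\langle v_j,v_{j'}\rangle|\le2^{\ell+1}\varepsilon$. Put
$$\alpha=\frac{\eta^5}{32LB\varepsilon^2}<1,\qquad D_\ell=\alpha n4^{-\ell}.$$
Note that $D_\ell\ge\alpha n\varepsilon^2/4\to\infty$. Let $\Gamma'_\ell$ be a maximal subgraph of $\Gamma_\ell$ with all degrees at most $D_\ell$. Call a vertex *saturated* at level $\ell$ if its degree in $\Gamma'_\ell$ exceeds $D_\ell-1$.

Some level has at least $\eta n/(4L)$ saturated vertices. Otherwise at least $\eta n/4$ vertices are saturated at no level. By maximality, every $\Gamma_\ell$-edge among them lies in $\Gamma'_\ell$. Two independent uniform samples from these vertices would then satisfy
$$\mathbf E[\rho^2\mathbf 1_{|\rho|>\varepsilon}]\le\frac4{\eta n}\Big(4+\sum_\ell D_\ell4^{\ell+1}\varepsilon^2\Big)=\frac{16}{\eta n}+\frac{\eta^4}{2B},$$
contradicting Lemma 8. Fix such a level and put $k=2^\ell$. Two uniform indices from $[n]$ are adjacent in $\Gamma'_\ell$ with probability $\pi\ge\eta\alpha/(8Lk^2)$, and all degrees are at most $\alpha n/k^2$.

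**Counting large entries.** For two columns $i,j$ of $U$ in group $\ell$, let $T$ count the adjacent pairs among their $k^2$ pairs of indices. Then $\mathbf ET=k^2\pi$ and $\mathbf ET^2\le k^2\pi(1+2\alpha/k+\alpha)\le4k^2\pi$. Hence $\Pr[T\ge1]\ge k^2\pi/4$.

If $T\ge1$, then $M_{ij}$ is a bilinear form in the signs with a coefficient of modulus greater than $\varepsilon$. Fix all signs except the two that multiply this coefficient. At least one of the four remaining choices gives $|M_{ij}|\ge\varepsilon$.

The indicator of $\{T\ge1,\ |M_{ij}|\ge\varepsilon\}$ therefore has mean $\mu\ge\eta\alpha/(128L)$. Its conditional mean given either column is at most $\alpha$. If the group has $d_0$ columns, the sum of these indicators has mean $\binom{d_0}2\mu=\Omega(N)$ and variance at most $d_0^2\mu+d_0^3\mu\alpha=o(d_0^4\mu^2)$. Chebyshev's inequality finishes the proof. □

### 3.3 Proof of Lemma 7

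Let $Y\sim P_M$.

**Family 1.** Reject if some entry of $Y^TY/m-I$ has modulus at least $8\sqrt{\ln d/m}$. Under $P_I$ this has probability $o(1)$, by Bernstein's inequality and a union bound. Let $\omega=\max|(M-I)_{ij}|$. In family 1, every entry of $Y^TY/m$ has variance at most $2(1+\omega)^2/m=o(\omega^2)$. Apply Chebyshev's inequality to an entry attaining $\omega$.

**Family 2.** Following [CM13], average $\langle yy^T-I,y'y'^T-I\rangle$ over pairs of distinct rows $y,y'$. The mean is $\Phi=\|M-I\|_F^2$ and the variance is
$$\frac{4\big((\mathrm{Tr}M^2)^2+\mathrm{Tr}M^4\big)}{m(m-1)}+\frac8m\mathrm{Tr}\big(M^2(M-I)^2\big)=O\Big(\frac{d^2}{m^2}+\frac{\Phi+\Phi^2}m\Big).$$
Reject above $d\ln d/(2m)$ and apply Chebyshev's inequality.

**Family 3.** We may assume that $M$ is in neither previous family. Then $M-I$ has entries $o(1)$ and, as $m\ge d$, $\|M\|\le1+\sqrt{\ln d}$. Let $Y_i$ be the columns of $Y$, and put
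$$a=\min\{1,4r\},\qquad t=\sqrt{4a\ln d},\qquad Z_{ij}=\frac{\sqrt m\langle Y_i,Y_j\rangle}{|Y_i||Y_j|},$$
$$\psi(x)=\min\{1,(|x|-t+1)_+\}^2,\qquad F=\sum_{i<j}\psi(Z_{ij}).$$

We first estimate the mean. If coordinates $i,j$ have correlation $\rho$, then $Z_{ij}$ is distributed as
$$\frac{\sqrt m\,(g+\mu)}{\sqrt{(g+\mu)^2+\chi^2_{m-1}}},\qquad\mu=\frac{\rho\,\chi_m}{\sqrt{1-\rho^2}},$$
with $g\sim N(0,1)$, $\chi_m$ and $\chi_{m-1}$ independent. Thus $\varphi(\rho)=\mathbf E\psi(Z_{ij})$ is nondecreasing in $|\rho|$. The spherical cap bound gives $\varphi(0)\le2e^{-(t-1)^2/2}=d^{-2a+o(1)}$.

For the pairs in family 3, with probability $1-o(1)$ we have $|\mu|\ge(1-o(1))\sqrt{4r\ln d}$ and $\chi^2_{m-1}\le(1+o(1))m$. The Gaussian tail of $g$ then gives $\varphi(\rho)\ge d^{-2(\sqrt a-\sqrt r)^2-o(1)}\gg\varphi(0)$. Since $2-f(r)-2(\sqrt a-\sqrt r)^2=1-a$,
$$\mathbf E_IF\le d^{2(1-a)+o(1)},\qquad\mathbf E_MF-\mathbf E_IF\ge d^{1-a+\gamma-o(1)}.\tag{1}$$

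For the variance, $\nabla_{Y_i}F$ is the projection onto $Y_i^\perp$ of $\frac{\sqrt m}{|Y_i|}\sum_{j\ne i}\psi'(Z_{ij})\frac{Y_j}{|Y_j|}$. As $(\psi')^2\le4\psi$,
$$|\nabla F|^2\le\frac{8m\|Y\|^2}{\min_i|Y_i|^4}\,F.$$
Outside an event of probability $e^{-\Omega(m)}$, we have $\|Y\|^2\le9m\|M\|$ and $\min_i|Y_i|^2\ge m/2$. That event contributes $o(1)$ by Cauchy–Schwarz, because the right side has polynomially bounded second moment. By (F2),
$$\mathrm{Var}\,F\le O(\ln d)\,\mathbf EF+o(1)$$
under both $P_I$ and $P_M$. By (1) and Chebyshev's inequality, the event $F\ge\mathbf E_IF+d^{1-a+\gamma/2}$ separates them. □

## 4 Proof of Theorem 3

We may assume $\eta\le1/10$ and $s\ge2/\eta$. It suffices to prove the bound with $O(\eta)$ in place of $\eta$, where the implied constant is absolute. In this section $C$ may depend on $\eta$. Put
$$z=\frac{\sqrt m}s,\quad\kappa=\frac1{1-2\eta},\quad\zeta^2=\frac{\kappa^2z^2}{1-4\kappa^2/s^2}=(1+O(\eta))z^2,\quad\Theta=\frac sb\,d^{2/q}e^{(q-1)\zeta^2/2}.$$
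Our goal is $\mathrm{err}(S)\le Ce^{O(\eta)z^2}\Theta\ln(2b)$. We may assume $\Theta\le1$, and hence $b\ge sd$.

For $\xi\in[-1,1]^n$ let $\Delta(\xi)=\frac1s\sum_{j\ne k}\xi_j\xi_ku_ju_k^T$, which is $\succeq-I/s$. Then $M=I+\sum_{a\le B}\Delta(\xi^{(a)})$, where $\xi^{(a)}$ is $\sqrt s$ times row $a$ of $S$. We reveal these rows one at a time. The following lemma bounds the cost of one step.

**Lemma 9.** *Let $1\le i\le b$, and let $R$ contain each $j\in[n]$ independently with probability $i/b$. Given $R$, let the $\xi_j$, $j\in R$, be independent, equal to $\pm1$ with probability $1/(2i)$ each and $0$ otherwise. Let $\xi_j=0$ outside $R$. Then*
$$\mathbf E_R\sup_{\Sigma\succeq(1-\eta)I}\|\mathbf E_\xi P_{\Sigma+\Delta(\xi)}-P_\Sigma\|_1\le Ce^{O(\eta)z^2}\Big[\frac\Theta{si}+\frac{d^3}{b^3}\min\Big\{1,\frac{be^{\zeta^2}}{id}\Big\}+\frac{d^4}{b^4}\Big].$$

**Proof of Theorem 3.** The partial sums $M_a=I+\sum_{a'\le a}\Delta(\xi^{(a')})$ form a martingale. Stop it when $\|M_a-I\|_F$ first exceeds $\eta$. By Doob's inequality, (F1) and $d\le m$, it stops with probability at most $Cd^2/(sb)\le Cz^2\Theta$.

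Suppose $i$ rows of the current block are still unrevealed, and let $R$ be the set of columns not yet placed in this block. Then $R$ and the next row are distributed as in Lemma 9. Telescoping $\mathbf EP_{M_a}$ along the stopped martingale, we must sum the bound of that lemma over $i\le b$ and over the $s$ blocks. The three terms in brackets sum to at most
$$C\Theta\ln(2b),\qquad C\ln(2b)\frac s{b^2}\min\{d^3,d^2e^{\zeta^2}\},\qquad\frac{sd^4}{b^3}\le z^2\Theta^3.$$
The minimum is at most $d^{4-q}e^{(q-1)\zeta^2}$, and $4-q\le4/q$. So the middle term is at most $C\Theta^2\ln(2b)$. Powers of $z$ are absorbed by $Ce^{\eta z^2}$. □

### 4.1 Making the heavy rows orthogonal

Call $j$ *heavy* if $|u_j|>\eta$, and *light* otherwise. The set $H$ of heavy indices has size at most $d/\eta^2$. In $\mathbb R^H\oplus\mathbb R^d$, let
$$w_j=(\sqrt\kappa\,e_j,\,0)\ \text{ for heavy }j,\qquad w_j=(0,\,u_j/\sqrt\eta)\ \text{ for light }j.$$
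Then $|w_j|^2\le\kappa$, $\sum|w_j|^2\le Cd$ and $\sum w_jw_j^T\preceq I/\eta$. Define $\tilde\Delta(\xi)$ like $\Delta(\xi)$, with $w_j$ in place of $u_j$. It is $\succeq-I/2$, so we may set $Q(\xi)=P_{I+\tilde\Delta(\xi)}$.

The linear map $\Lambda(x,y)=\kappa^{-1/2}\sum_{j\in H}x_ju_j+\sqrt\eta\,y$ satisfies $\Lambda w_j=u_j$ and $\Lambda\Lambda^T\preceq(1-\eta)I$. Applying $\Lambda$ to each row and convolving with $P_{\Sigma-\Lambda\Lambda^T}$ turns $Q(\xi)$ into $P_{\Sigma+\Delta(\xi)}$. Hence the supremum in Lemma 9 is at most $\|\mathbf E_\xi Q(\xi)-P_I\|_1$.

### 4.2 Taylor expansion in the collision probability

Let $D_j$ be the operator that averages a function over $\xi_j=\pm1$ and subtracts its value at $\xi_j=0$. Put $D_J=\prod_{j\in J}D_j$. Let $\nu_J$ be $D_JQ$ with all other coordinates set to zero, and let $g_J$ be its density relative to $P_I$. Note that $\nu_J=0$ when $|J|=1$.

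Write $\mathbf E_x$ for expectation when each coordinate in $R$ is nonzero with probability $x$, with a random sign. The $t$-th derivative of $\mathbf E_xQ$ in $x$ is $t!\sum_{J\subseteq R,|J|=t}\mathbf E_xD_JQ$. With $p=1/i$ and all sums over $J\subseteq R$, Taylor's formula gives
$$\mathbf E_pQ-P_I=p^2\sum_{|J|=2}\nu_J+p^3\sum_{|J|=3}\nu_J+4\int_0^p(p-x)^3\sum_{|J|=4}\mathbf E_xD_JQ\,dx.\tag{2}$$
We need two estimates, proved in Appendix A.

**Claim 10.** *For $|J|\le4$ and $y=\sum_{k\notin J}\xi_kw_k$,*
$$\|D_JQ(\xi)\|_1\le C(1+z)^8(1+|y|)^8\prod_{j\in J}|w_j|^2.$$

**Claim 11.** *The sum of $|\langle g_J,g_K\rangle|$ over all triples $J,K\subseteq[n]$ is at most $Cd^3e^{3\zeta^2}$. Its sum over all two-element sets $J,K$, neither contained in $H$, is at most $Cd^2e^{O(\eta)z^2}$.*

### 4.3 Proof of Lemma 9

We bound each term of (2) in expectation over $R$.

**The remainder.** The event $J\subseteq R$ has probability $(i/b)^{|J|}$. Independently of it, each coordinate outside $J$ is nonzero with probability $xi/b\le1/b$. Since $d\le b$, (F3) gives $\mathbf E(1+|y|)^8\le C$. By Claim 10 the remainder contributes at most $C(1+z)^8(d/b)^4$.

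**Triples.** Claim 10 similarly gives the bound $C(1+z)^8(d/b)^3$. For a second bound, note that any family $\mathcal J$ of $t$-sets satisfies
$$\mathbf E_R\Big\|\sum_{J\in\mathcal J,\,J\subseteq R}\nu_J\Big\|_1\le\Big((i/b)^t\sum_{J,K\in\mathcal J}|\langle g_J,g_K\rangle|\Big)^{1/2}.\tag{3}$$
With Claim 11, this bounds the contribution by $C(d/b)^3\big(be^{\zeta^2}/(id)\big)^{3/2}$. Take the smaller bound and use $\min\{1,x^{3/2}\}\le\min\{1,x\}$.

**Pairs with a light index.** By (3) and Claim 11, these contribute at most $Ce^{O(\eta)z^2}d/(ib)\le Ce^{O(\eta)z^2}\Theta/(si)$.

**Heavy pairs.** Here $g_{\{j,k\}}=\frac12(\ell_\rho+\ell_{-\rho})(Y_j,Y_k)-1$, where $\rho=\kappa/s$ and $\ell_\rho$ is the likelihood ratio for two standard Gaussian columns with correlation $\rho$. Under $P_I$ the columns $Y_j$ are independent, and $g_{\{j,k\}}$ has mean zero given either one. A Gaussian integral gives
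$$\mathbf E\ell_\rho^q=(1-\rho^2)^{-m(q-1)/2}\big(1-(q-1)^2\rho^2\big)^{-m/2}\le e^{q(q-1)\zeta^2/2}.$$
Apply (F4) twice, first over $k$ and then over $j<k$ conditionally on $Y_k$. The sum over any $h$ heavy pairs then has $L^q$ norm at most $2(4h)^{1/q}e^{(q-1)\zeta^2/2}$. The expected number of heavy pairs in $R$ is at most $C(id/b)^2$. By Jensen's inequality and $2/q\ge1$, they contribute at most
$$Ci^{-2}(id/b)^{2/q}e^{(q-1)\zeta^2/2}\le C\Theta/(si).\qquad\square$$

## 5 Proof of Theorem 4

We use the following criterion, which does not require sparsity.

**Lemma 12.** *Let $V$ have i.i.d. columns distributed as a symmetric random unit vector $v$. Suppose $\|\mathbf Evv^T\|\le\alpha\le1/(md)$. For $\varepsilon>0$ put $\lambda=\mathbf E[\langle v,v'\rangle^2\mathbf 1_{|\langle v,v'\rangle|>\varepsilon}]$, where $v'$ is an independent copy. Then for every integer $p\ge1$,*
$$\mathrm{err}(V)\le C_p\Big(md^{3/2}\alpha+md^2\lambda+d(m\varepsilon^2+md\alpha)^p+de^{-\Omega(\sqrt m)}\Big).$$

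**Proof of Theorem 4.** Fix a large integer $k$ and let $D=3^k$. Choose a square matrix $A$ with columns $a_x$, $x\in\{0,1\}^D$, such that $\langle a_x,a_y\rangle=3^{-\mathrm{dist}(x,y)}$ for Hamming distance. This Gram matrix is a Kronecker power of a positive definite $2\times2$ matrix, so $A$ exists.

To each edge $e=xy$ of the cube, oriented arbitrarily, associate the unit vector $b_e=\frac{\sqrt3}2(a_x-a_y)$. Parallel edges that differ in $l$ of the other $D-1$ coordinates have $|\langle b_e,b_{e'}\rangle|=3^{-l}$. Nonparallel edges that differ in $l$ of the other $D-2$ coordinates have $|\langle b_e,b_{e'}\rangle|=3^{-l-1}$. In particular, edges sharing a vertex have correlation $1/3$, where orthonormal $a_x$ would give $1/2$. For every $e$,
$$\sum_{e'}|\langle b_e,b_{e'}\rangle|^k=\Big(1+\frac1D\Big)^{D-1}+\frac{2(D-1)}D\Big(1+\frac1D\Big)^{D-2}\le9.$$
There are $D2^{D-1}$ edges, so two independent uniform edges satisfy $\mathbf E|\langle b_e,b_{e'}\rangle|^k\le18\cdot3^{-k}2^{-D}$.

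Set $L=\lfloor\sigma\log_2m\rfloor$, $K=\lfloor d^2m^{-\theta}2^{-DL}\rfloor$ and $B=K2^{DL}$. Let
$$v=\pm\,h\otimes b_{e_1}\otimes\cdots\otimes b_{e_L},$$
where the sign, the standard basis vector $h\in\mathbb R^K$ and the edges are independent and uniform. Then $V=WS$ with $W=I_K\otimes A^{\otimes L}$, and $S$ has $2^L\le m^\sigma$ nonzeros per column. We may take $\alpha=1/K$.

Write $\sigma\log_23=\frac12+3c$ with $c>0$, and let $\varepsilon=m^{-1/2-c}$. Then
$$\lambda\le\varepsilon^{-k}\,18^L\,3^{-kL}/B\le3^km^{5\sigma-2ck}/B.$$
Choose $k\ge2$ with $2ck>1+\theta+5\sigma$, and then $K_0>2(1+\theta+D\sigma)$. Now $B\sim d^2m^{-\theta}$, $md^2\lambda\to0$ and $md^{3/2}\alpha\to0$. Since $d\le m^{O(1)}$, the last two terms of Lemma 12 also vanish for a large fixed $p$. □

**Proof of Lemma 12.** Put $x_j=\sum_{k<j}\langle v_j,v_k\rangle u_k$, $\Delta_j=u_jx_j^T+x_ju_j^T$ and $M_j=I+\sum_{k\le j}\Delta_k$. With $V_j=\sum_{k\le j}v_ku_k^T$, we have
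$$M_j=V_j^TV_j+\sum_{k>j}u_ku_k^T,\qquad x_j=V_{j-1}^Tv_j.$$
So $M_n=U^TV^TVU$. Given the past, $x_j$ is symmetric with covariance at most $\alpha M_{j-1}$.

Call step $j$ *bad* if $m|u_j|^2|x_j|^2>1/100$. Split $x_j$ according to whether $|\langle v_j,v_k\rangle|>\varepsilon$. Given $v_j$, its summands are independent and symmetric. The large part has second moment at most $d\lambda$. By (F3), the small part has $2p$-th moment at most $C_p(\varepsilon^2+d\alpha)^p$. Markov's inequality and $\sum_j|u_j|^{2p}\le d$ show that some step is bad with probability at most
$$C_p\big(md^2\lambda+d(m\varepsilon^2+md\alpha)^p\big).$$

Define a modified martingale by replacing $x_j$ with $0$ from the first bad step onward, and also after $\|M_j-I\|$ first exceeds $1/2$. Its increments remain conditionally symmetric and have norm at most $1/(5\sqrt m)$. Since $\Delta_j^2\preceq2(|u_j|^2x_jx_j^T+|x_j|^2u_ju_j^T)$, its predictable variation is at most $6d\alpha\le6/m$. By (F5) it stays within $1/2$ of $I$, except with probability $2de^{-\Omega(\sqrt m)}$. If it does, and no step is bad, it ends at $M_n$.

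It remains to telescope along the modified martingale. Before any nonzero increment the covariance is $\succeq I/2$. By convolution and scaling, step $j$ costs at most $\|\mathbf EP_{I+2\Delta_j}-P_I\|_1$, with the modified $\Delta_j$ and the expectation conditional on the past.

Let $x,x'$ be conditionally independent copies of the modified $x_j$. Put $a=|u_j|^2\langle x,x'\rangle$ and $a'=\langle u_j,x\rangle\langle u_j,x'\rangle$. Both have mean zero and modulus at most $1/(100m)$. By Claim 5(2), the squared cost is at most
$$\mathbf E\big(1-8(a+a')+16(a-a')^2\big)^{-m/2}-1\le Cm^2\,\mathbf E(a+a')^2\le Cm^2|u_j|^4\alpha^2d.$$
Summing the square roots over $j$ gives $Cmd^{3/2}\alpha$. □

## A Proofs omitted from the main body

**Proof of Claim 5.** The heat equation gives $\partial_AP_\Sigma=\mathcal L_AP_\Sigma$, where $\mathcal L_A$ is $\frac12\sum_{a,b}A_{ab}\partial_a\partial_b$ summed over the $m$ rows. For independent standard Gaussian vectors $y_1,\dots,y_m$,
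$$\|\mathcal L_AP_{tI}\|_1=\frac1{2t}\mathbf E\Big|\sum_{i\le m}(y_i^TAy_i-\mathrm{Tr}A)\Big|\le\frac{\sqrt{2m}\|A\|_F}{2t}.$$
Write $P_\Sigma$ as the convolution of $P_{\Sigma-I/4}$ with $k$ copies of $P_{I/(4k)}$, and apply one operator to each copy. This proves the derivative bound. The consequence follows by integration when $\|M-I\|_F\le1/2$, and is trivial otherwise.

For part 2, with $\Sigma=I+A$ and $\Sigma'=I+A'$, the Gaussian integral for one row equals $\det(\Sigma+\Sigma'-\Sigma\Sigma')^{-1/2}=\det(I-AA')^{-1/2}$. □

**Proof of Claim 10.** We have $D_jF=\frac12\int_{-1}^1(1-|\xi_j|)\,\partial_j^2F\,d\xi_j$. So it suffices to bound $\prod_{j\in J}\partial_j^2Q$ with the coordinates in $J$ ranging over $[-1,1]$. The only nonzero derivatives of $\tilde\Delta$ in these coordinates satisfy
$$\sqrt m\|\partial_j\tilde\Delta\|_F\le Cz|w_j|(1+|y|),\qquad\sqrt m\|\partial_j\partial_k\tilde\Delta\|_F\le2z|w_j||w_k|\quad(j\ne k).$$
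The chain rule produces boundedly many terms. Each has at most eight such factors and uses every $j\in J$ exactly twice. Apply Claim 5(1). □

**Proof of Claim 11.** Let $|J|=|K|=t\in\{2,3\}$. Put $X=(\langle w_j,w_k\rangle)_{j\in J,k\in K}$ and $A=(\mathbf 1\mathbf 1^T-I_t)/s$, and define
$$\Psi(X)=\det(I-AXAX^T)^{-m/2}=\exp\Big(\frac m2\sum_{l\ge1}\frac{\mathrm{Tr}\,(AXAX^T)^l}l\Big).$$
This is a power series in the entries of $X$ with nonnegative coefficients. For $\xi$ supported on $J$ and $\xi'$ on $K$, Claim 5(2) shows that the densities of $Q(\xi)$ and $Q(\xi')$ have inner product $\Psi(\mathrm{diag}(\xi)\,X\,\mathrm{diag}(\xi'))$. Therefore $\langle g_J,g_K\rangle$ is the sum of those terms of $\Psi(X)$ in which every row and column has positive even degree.

If $J\cap H\ne K\cap H$, then $X$ has a zero row or column and the sum vanishes. Otherwise $X$ is block diagonal, with heavy block $\kappa I$ and a light block whose entries have modulus at most $\eta$. Let $\bar X$ be $X$ with every entry of the light block replaced by $\eta$, so that $\|\bar X\|\le\kappa$. For light $j,k$ put $N_{jk}=|\langle u_j,u_k\rangle|/\eta^2\le1$. Then
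$$|\langle g_J,g_K\rangle|\le\Psi(\bar X)\max_\Gamma\prod_{jk\in\Gamma}N_{jk},\tag{4}$$
where $\Gamma$ ranges over bipartite multigraphs between $J\setminus H$ and $K\setminus H$ with all degrees positive and even. As $N_{jk}\le1$, we may restrict to multiplicities at most two, leaving boundedly many shapes.

For $t=3$, the bounds $\|A\|_F^2=6/s^2$ and $\|A\|=2/s$ give $\Psi(\bar X)\le e^{3\zeta^2}$. For $t=2$ with a light index, $\Psi(\bar X)$ equals $(1-\kappa\eta/s^2)^{-m}$ or $(1-4\eta^2/s^2)^{-m/2}$. Both are $e^{O(\eta)z^2}$.

It remains to sum the products in (4) over labels. We have $\|N\|_F\le C\sqrt d$, and every row of $N$ has norm at most $C$. A component of $\Gamma$ has no bridge, so it is built from a cycle by successively attaching paths whose ends lie in the existing graph.

Sum out these paths in reverse order. A path with $l$ internal vertices gives an entry of $N^{l+1}$, which is at most $Cd^{l/2}$. The initial cycle, of length $l\ge2$, gives $\mathrm{Tr}N^l\le Cd^{l/2}$. So a shape with $t'$ light vertices on each side contributes at most $Cd^{t'}$. The common heavy part can be chosen in at most $Cd^{t-t'}$ ways, giving $Cd^t$ in total. □
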